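# End-to-end Linear Q-learning Never Diverges, and Its Convergence Turns on the Sign of the Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with fixed features can diverge. We ask what happens when the features are trained together with the head. We use the bilinear model $Q=\Phi w$, which Tang and Munos (2023) analysed for on-policy prediction on reversible chains and whose extension to control they left open. We first show that the expected dynamics stay bounded for every finite MDP, initialization and pair of positive learning rates, under any sampling that covers all state-action pairs. We then show that if the rewards do not change sign, the predictions converge exponentially to the optimal action values. This holds at every width from almost every small initialization, and at polynomial width from Gaussian initialization of any scale. It needs no reversibility, target network, projection or regularizer. A vanishing weight decay extends convergence to almost every initialization. Finally, convergence can fail if the rewards change sign or if the head is too fast.

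## 1. Introduction

Q-learning with function approximation combines bootstrapping, off-policy data and shared parameters. With fixed features, this combination can send the predictions to infinity (Baird, 1995). Agents that learn their features seem to behave differently. Van Hasselt et al. (2018) observed predictions that grow by orders of magnitude and then recover.

Tang and Munos (2023) study learned features in a basic model, where the prediction is $\Phi w$ and both factors follow the semi-gradient. They show that on-policy evaluation of a reversible chain is a gradient flow. That argument is unavailable in control, where the Bellman operator is nonlinear and the sampling distribution is unrelated to the greedy policy. Does training the representation make Q-learning stable, and does it lead to the optimal values? We answer both questions in their model.

**The predictions stay bounded.** Any positive learning rate for the representation rules out divergence (Section 4). The predictions can still overshoot by an amount of order $\sqrt{\eta_w/\eta_\Phi}$, where $\eta_w$ and $\eta_\Phi$ are the learning rates of the head and the representation.

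**Rewards of one sign give global convergence.** For nonnegative or nonpositive rewards, the predictions converge to $Q^*$ from a large class of initializations, for every discount factor (Section 5). This is our main result. It covers the regime where the representation is learned from scratch, and it carries over to sampled updates.

**Sign and head speed both matter.** With rewards of both signs, the predictions can oscillate forever from almost every small initialization. With rewards of one sign and a single feature, we find the exact head speed beyond which convergence is no longer guaranteed (Section 5.4).

## 2. Background

Consider a finite MDP with transition kernel $p$, rewards $r$ and discount $\gamma\in[0,1)$. It has $n\ge2$ state-action pairs $z=(x,a)$. The Bellman operator
$$(TQ)(z)=r(z)+\gamma\sum_y p(y|z)\max_{a'}Q(y,a')$$
is monotone and is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point $Q^*$ satisfies
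$$T(\mu Q^*+s\mathbf 1)=\mu Q^*+(1-\mu)r+\gamma s\mathbf 1\qquad(\mu\ge0,\ s\in\mathbb R).\tag{1}$$
Vector inequalities are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. With one action, the problem is policy evaluation on an arbitrary Markov chain, whose transition matrix we call $P$.

At time $t$, pairs are drawn from a distribution $d_t$. We assume only that $t\mapsto d_t$ is measurable and that $d_t(z)\ge d_{\min}>0$. A statement that holds for every such *schedule* also applies when $d_t$ depends on the trajectory, as in prioritized replay. We say that sampling is *fixed* if $d_t\equiv d$.

With $D_t=\operatorname{diag}(d_t)$, the weighted TD error is $g_t(Q)=D_t(TQ-Q)$. Since $\|D_ty\|\le\|y\|_\infty$,
$$\|g_t(Q)-g_t(Q')\|\le2\|Q-Q'\|_\infty.\tag{2}$$

### 2.1 Q-learning with fixed features

Let $\Phi\in\mathbb R^{n\times k}$ have rows $\phi_z^T$, let $w\in\mathbb R^k$, and predict $Q=\Phi w$. If $\Phi$ is frozen, the expected update is $\dot w=\eta_w\Phi^Tg_t(\Phi w)$.

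A standard example of divergence (Tsitsiklis and Van Roy, 1996) has one action and two uniformly sampled states, both of which move to state 2. With $\Phi=(1,2)^T$ we have $\Phi^T(I-\gamma P)\Phi=5-6\gamma$. For $\gamma>5/6$, almost every solution diverges, whatever the rewards.

## 3. End-to-end linear Q-learning: training head and representation together

When both factors follow the semi-gradient, the expected dynamics are
$$\dot\Phi=\eta_\Phi\,g_t(\Phi w)\,w^T,\qquad \dot w=\eta_w\,\Phi^Tg_t(\Phi w),\qquad \eta_\Phi,\eta_w>0.\tag{3}$$
With one action and stationary sampling, this is the scalar-reward system of Tang and Munos.

**The learning rates.** Multiply $\Phi$ by $(\eta_w/\eta_\Phi)^{1/4}$, divide $w$ by the same number, and rescale time. This leaves $Q$ unchanged and turns both rates into one. We use these units unless the rates are displayed. Then
$$\dot Q=K\,g_t(Q),\qquad K=\|w\|^2I+\Phi\Phi^T.$$
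Both $\Phi^T\Phi$ and $ww^T$ have derivative $wg_t^T\Phi+\Phi^Tg_tw^T$, so the *imbalance*
$$C=\Phi^T\Phi-ww^T$$
is conserved. In the original units, $C=\sqrt{\eta_w/\eta_\Phi}\,\Phi^T\Phi-\sqrt{\eta_\Phi/\eta_w}\,ww^T$.

The matrix $C$ has at most $n$ positive eigenvalues and at most one negative eigenvalue. Add or remove zeros so that its spectrum reads $\lambda_1\ge\dots\ge\lambda_n\ge0\ge\lambda_{n+1}$. Following Min et al. (2023), we consider the *spread* and the *gap*
$$\Delta=\lambda_1-\lambda_n,\qquad c=\lambda_n-\lambda_{n+1}.$$
Both are constant in time. In the original units, $\Delta\le\sqrt{\eta_w/\eta_\Phi}\,\|\Phi_0\|^2$.

Given $Q$, define $\omega\ge0$, $u$ and $K_c$ by
$$\omega^2=\tfrac12\Big(c+\sqrt{c^2+4\|Q\|^2}\Big),\qquad u=Q/\omega,\qquad K_c(Q)=\omega^2I+uu^T,\tag{4}$$
with $u=0$ if $\omega=0$. Then $\omega^2=c+\|u\|^2\ge\max\{c,\|Q\|\}$.

**Lemma 1.** *For every $(\Phi,w)$,*
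$$\|K-K_c(Q)\|\le2\Delta,\qquad \|\Phi\Phi^T-\lambda_nI-uu^T\|\le2\Delta,\qquad \|K-K_0(Q)\|\le4\|C\|.$$

Thus, up to an error $2\Delta$, the Gram matrix of the representation is always a constant multiple of the identity plus one spike along the current prediction.

The map $u\mapsto Q=\sqrt{c+\|u\|^2}\,u$ has Jacobian $K_c/\omega$, and $K_c\succeq\omega^2I$. Lemma 1 therefore gives, whenever $\omega>0$,
$$\dot u=\omega\big(g_t(\omega u)+e_t\big),\qquad \|e_t\|\le2\Delta\,\omega^{-2}\|g_t(Q)\|.\tag{5}$$
Our positive results all follow from this reduced equation. Full proofs are in the Appendix.

## 4. Boundedness of the value predictions

**Theorem 2.** *For every MDP, schedule, width, initialization and pair of positive learning rates, the solution of (3) exists for all $t\ge0$ and is bounded. Moreover,*
$$\sup_t\|Q_t\|_\infty\le\sqrt n\,\max\Big\{\|Q_0\|_\infty,\ \frac{\|r\|_\infty+4\Delta/d_{\min}}{1-\gamma}\Big\}.$$

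*Proof sketch.* For large $Q$, the error in (5) has norm at most $4\Delta$. The Bellman term pulls the largest coordinate of $u$ inward in proportion to $\|Q\|_\infty$, so it dominates the error.

**The size of the overshoot.** The dependence on the learning rates is optimal. Take the example of Section 2.1 with $r=0$ and $w_0=1$. Then
$$\dot\Phi=-\tfrac12\eta_\Phi w^2(I-\gamma P)\Phi,\qquad w^2=1+(\eta_w/\eta_\Phi)(\|\Phi\|^2-5).$$
So $\Phi$ moves along a curve that does not depend on the rates, and $\|\Phi\|$ increases on an initial arc of that curve. At the end of the arc, $\|Q\|$ is at least a constant times $\sqrt{\eta_w/\eta_\Phi}$.

**One head per action.** Theorem 2 needs the action to be an input of the representation. It fails for $Q(x,a)=\phi_x^Tw_a$, even with $k=1$.

To see this, take states $1,2,3$, actions $1,2$, zero rewards, uniform sampling and $\gamma=0.9$. State 3 is absorbing, the pair $(2,2)$ leads to it, and the remaining three pairs lead to state 1. Let $s>0$ solve $s^2+s=1$. At $\phi=m(1,s,0)$ and $w=m(1,s)$, the TD errors vanish at state 3. At states 1 and 2 they form the symmetric matrix
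$$m^2\begin{pmatrix}\gamma-1&\gamma-s\\ \gamma-s&-s^2\end{pmatrix}.$$
This matrix has eigenvector $(1,s)$ with eigenvalue $\mu m^2$, where $\mu=\gamma(1+s)-1-s^2>0$. Hence $\dot m=\mu m^3/6$, and the solution blows up in finite time.

## 5. Convergence to the optimal action values

### 5.1 Warming up: why the sign matters

Suppose that $\Delta=c=0$ and $\|Q^*\|=1$. Up to a change of time, (5) is then tabular Q-learning for $u$ with rewards $r/\|u\|$. So $u$ chases the moving target $Q^*/\|u\|$. This is negative feedback, delayed by the time that rewards take to propagate through the MDP, and such feedback can oscillate.

Now let $r\ge0$. If $u$ lies between $Q^*/\Lambda$ and $\Lambda Q^*$, then $\|u\|$ lies between $1/\Lambda$ and $\Lambda$. By (1), the flow cannot leave this box. The loop gain is exactly one, so invariance alone gives no contraction. The proof obtains contraction by enlarging the boxes slightly along $\mathbf 1$.

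### 5.2 When does end-to-end Q-learning converge

We say that $r$ has *one sign* if $r\ne0$ and either $r\ge0$ or $r\le0$. Sparse rewards are allowed. Put
$$\rho=\min\{|r(z)|:r(z)\ne0\}\,/\,\|Q^*\|.$$
Let $\varepsilon>0$ be the explicit constant in (7). It is at least an inverse polynomial in $1/d_{\min}$, $1/(1-\gamma)$ and $1/\rho$, and it does not depend on the width.

**Theorem 3.** *Suppose that $r$ has one sign.*

*(a) If $\Delta<\varepsilon c$, then $Q_t\to Q^*$ for every schedule.*

*(b) If sampling is fixed, then $Q_t\to Q^*$ from Lebesgue-almost every initialization with $\Delta<\varepsilon(c+\|Q^*\|)$.*

*In both cases the convergence is exponential, and $(\Phi_t,w_t)$ converges.*

*Proof sketch.* The enlarged boxes are the sublevel sets of a Lyapunov function that is common to all sampling distributions. It decreases strictly, despite the error in (5), outside a small neighborhood of the origin. A trajectory that escapes far enough from this neighborhood cannot return. Failing to escape is impossible in case (a) and has measure zero in case (b).

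**Corollary 4.** *In statements 1–3, suppose that $r$ has one sign.*

1. *If $\Phi_0=0$ and $w_0\ne0$, or if $k=1$ and $\eta_w\|\Phi_0\|^2<\eta_\Phi w_0^2$, then $Q_t\to Q^*$ for every schedule.*
2. *Let $\Phi_0$ and $w_0$ have independent centered Gaussian entries, with an arbitrary positive variance for each layer. Suppose that $k\ge81\varepsilon^{-2}\big(\sqrt{n+1}+\sqrt{2\log(2/\xi)}\big)^2$. With probability at least $1-\xi$, $Q_t\to Q^*$ for all learning rates and schedules.*
3. *For fixed sampling and any $k\ge1$, $Q_t\to Q^*$ from almost every initialization with $\sqrt{\eta_w/\eta_\Phi}\,\|\Phi_0\|^2<\varepsilon\|Q^*\|$.*
4. *Let $r$ be arbitrary. Fix the sampling, the learning rates and a bounded set of initializations. For every sufficiently large $B$, training on $r+B\mathbf 1$ converges to $Q^*+\frac{B}{1-\gamma}\mathbf 1$ from almost every initialization in the set.*

The limit in statement 4 has the same greedy policies as $Q^*$. The sign condition can therefore be met in any MDP by shifting the rewards.

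The small-initialization regime is far from tabular Q-learning. There $K$ grows from nearly zero to nearly $\|Q^*\|I+Q^*Q^{*T}/\|Q^*\|$, whose two terms have equal norm.

### 5.3 Arbitrary initializations and sampled updates

Weight decay removes the condition on $\Delta$. It can be arbitrarily weak, and it leaves no bias.

**Theorem 5.** *Suppose that $r$ has one sign and sampling is fixed. Add $-\nu_t\Phi$ and $-\nu_tw$ to the two equations in (3), where $\nu_t\ge0$ is continuous, $\nu_t\to0$ and $\int_0^\infty\nu_t\,dt=\infty$. Then for every width and all positive learning rates, $Q_t\to Q^*$ from almost every initialization.*

Now return to the dynamics without weight decay. The sampled algorithm draws $z_j\sim d$ and $y_j\sim p(\cdot|z_j)$, independently across steps. It computes $\delta_j=r(z_j)+\gamma\max_{a'}Q_j(y_j,a')-Q_j(z_j)$ and makes the simultaneous updates
$$\phi_{z_j}\leftarrow\phi_{z_j}+\alpha_j\eta_\Phi\delta_jw,\qquad w\leftarrow w+\alpha_j\eta_w\delta_j\phi_{z_j}.\tag{6}$$

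**Theorem 6.** *Take fixed sampling and any initialization for which Theorem 3 gives convergence. For each $\xi>0$ there is $\Sigma>0$ with the following property. If the deterministic steps $\alpha_j>0$ satisfy $\sum\alpha_j=\infty$ and $\sum\alpha_j^2\le\Sigma$, then the iterates of (6) satisfy $Q_j\to Q^*$ with probability at least $1-\xi$.*

### 5.4 When convergence fails

**Theorem 7.** *Fix any $\gamma\in(0,1)$. Each statement below holds for some MDP with one action, uniform sampling and $\|Q^*\|=1$.*

*(a) The rewards have both signs, $Q^*\ge0$, and there is $\tau>0$ such that, at every width, $Q_t$ has no limit from almost every initialization with $\|C\|\le\tau$.*

*(b) Given $0<\Delta_1<\Delta_2$ in advance, the rewards are nonnegative and, for $k=1$, $Q_t\not\to Q^*$ from almost every initialization with $\Delta\in[\Delta_1,\Delta_2]$.*

By (a), nonnegative values cannot replace nonnegative rewards in Theorem 3. By (b) and Corollary 4.1, a single feature has the exact threshold $\eta_w\|\Phi_0\|^2=\eta_\Phi w_0^2$ for a guarantee over all MDPs with rewards of one sign.

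Tang and Munos report that a faster head helps in their on-policy simulations but usually hurts in Atari. Theorems 2 and 7(b) exhibit two ways in which a fast head can hurt off-policy. Their agents use a different architecture, so we do not claim to explain those experiments.

## 6. Discussion on related work

**Representation dynamics.** Lyle et al. (2021), Tang and Munos (2023) and Le Lan et al. (2023) analyse the bilinear model for a fixed policy. Their dynamical results assume effectively frozen heads, assume reversibility, or concern the stability of critical points. For general approximators, Ollivier (2018) and Brandfonbrener and Bruna (2020) give on-policy guarantees.

**Q-learning with trained networks.** Cai et al. (2019) and Xu and Gu (2020) project onto a neighborhood of the initialization and assume a relation between the behavior and greedy policies. Zhang et al. (2020) give best-iterate bounds in the mean-field limit. Settai et al. (2026) prove last-iterate convergence for mean-field soft Q-learning when noise and regularization dominate the motion of the target, and their limit is biased. Li et al. (2026) follow finite ReLU critics on a constructed family of MDPs.

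Those works allow nonlinear activations, which we do not. To our knowledge, Theorem 3 is the first global convergence theorem to $Q^*$ for unmodified Q-learning with two jointly trained layers that covers every transition kernel, discount factor and full-support sampling distribution.

**Stabilizing fixed features.** Known remedies include target networks combined with regularization or truncation (Zhang et al., 2021; Chen et al., 2022) and special behavior policies (Mehta and Meyn, 2026). Van Hasselt et al. (2018) showed numerically that one trainable feature parameter can cure the example of Section 2.1. Theorem 2 proves boundedness for all MDPs when the whole representation is trained.

**Sources of the techniques.** Conservation of $C$ is standard (Arora et al., 2018; Du et al., 2018). The kernel $K_c$ and the associated change of time are known for a single linear neuron (Azulay et al., 2021; Kunin et al., 2024). Min et al. (2023) use the spread and the gap to bound the kernel from below, whereas Lemma 1 approximates the whole matrix. Our Lyapunov function is a padded version of Thompson's (1963) metric, and the feedback viewpoint comes from the small-gain theory of Angeli and Sontag (2003). Instability caused by rank-one perturbations of M-matrices appears in Bierkens and Ran (2014) and, for differential TD, in Antrobius and Zhang (2026).

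## 7. Conclusion

In the bilinear model, training the representation prevents Q-learning from diverging. With rewards of one sign and a small spread, it also finds the optimal values, and neither condition can be dropped.

The model gives each state-action pair its own trainable feature vector, and our polynomial constants are conservative. It remains open which of these guarantees survive for encoders shared across inputs, or in the presence of auxiliary heads.

## Appendix: Proofs

We write $g=g_t(Q_t)$, $Z=\binom{\Phi}{w^T}$ and $J=\operatorname{diag}(I_n,-1)$, so that $C=Z^TJZ$. Differential inequalities hold for almost every $t$.

### A.1 Proof of Lemma 1

After rotating feature space and adding or removing zero columns, we may take $k=n+1$. All quantities in the lemma are continuous in $Z$, so we may also take $Z$ invertible. Then $\lambda_n>0>\lambda_{n+1}$.

Let $S=ZZ^T\succ0$. Since $SJ=ZCZ^{-1}$, the symmetric matrix $S-tJ=(SJ-tI)J$ is invertible for $0\le t<\lambda_n$. By continuity of eigenvalues,
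$$S-\lambda_nJ=\begin{pmatrix}\Phi\Phi^T-\lambda_nI&Q\\Q^T&\tilde\omega^2\end{pmatrix}\succeq0,\qquad\tilde\omega=\sqrt{\|w\|^2+\lambda_n}.$$
Put $\tilde u=Q/\tilde\omega$ and $\tilde c=\tilde\omega^2-\|\tilde u\|^2$. The Schur complement $N=\Phi\Phi^T-\lambda_nI-\tilde u\tilde u^T$ is positive semidefinite. Hence $S-\lambda_nJ=YY^T$, where
$$Y=\begin{pmatrix}N^{1/2}&\tilde u\\0&\tilde\omega\end{pmatrix},\qquad Y^TJY=\begin{pmatrix}N&N^{1/2}\tilde u\\\tilde u^TN^{1/2}&-\tilde c\end{pmatrix}.$$
The matrix $Y^TJY$ has the spectrum of $YY^TJ=SJ-\lambda_nI$. This consists of $-c$ and $n$ numbers in $[0,\Delta]$. Its diagonal blocks therefore satisfy $\|N\|\le\Delta$ and $\tilde c\le c$.

Now compress $Y^TJY$ to a plane that contains the last coordinate vector and an eigenvector for $-c$. In an orthonormal basis starting with the eigenvector, the trace is at most $-c+\Delta$. In one starting with the coordinate vector, the trace is at least $-\tilde c$, because $N\succeq0$. Thus $|c-\tilde c|\le\Delta$.

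Since $\tilde\omega^4-\tilde c\,\tilde\omega^2=\|Q\|^2$, the pair $(\tilde\omega,\tilde u)$ is given by (4) with the real number $\tilde c$ in place of $c$. So $K=K_{\tilde c}(Q)+N$.

For fixed $Q\neq0$, the matrix $K_c(Q)$ has eigenvalue $\omega^2$ on $Q^\perp$ and eigenvalue $\sqrt{c^2+4\|Q\|^2}$ along $Q$. These eigenvalues and $\|u\|^2=\omega^2-c$ are 1-Lipschitz in $c$. This gives the first two bounds, with the case $Q=0$ following by continuity. It also gives $\|K-K_0(Q)\|\le2\Delta+c\le4\|C\|$. ∎

### A.2 Proof of Theorem 2

Let $M$ be the maximum in the statement, and suppose that $\|Q\|_\infty>M$. Then $\|r\|_\infty\le(1-\gamma)\|Q\|_\infty$, so $\|g\|\le2\|Q\|_\infty\le2\omega^2$. By (5), $\|e_t\|\le4\Delta$. At any $z$ that maximizes $|u_z|$,
$$\operatorname{sign}(u_z)\,\dot u_z\le\omega\Big(d_{\min}\big(\|r\|_\infty-(1-\gamma)\|Q\|_\infty\big)+4\Delta\Big)<0.$$

Let $U\ge0$ solve $U\sqrt{c+U^2}=M$. We always have $\|Q\|_\infty\ge\|u\|_\infty\sqrt{c+\|u\|_\infty^2}$. Hence $\|u_0\|_\infty\le U$, and $\|u_t\|_\infty$ decreases whenever it exceeds $U$. So $\|u_t\|_\infty\le U$ throughout, and
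$$\|Q_t\|_\infty\le U\sqrt{c+nU^2}\le\sqrt n\,M.$$
Finally, $\|w\|^2+\|\Phi\|^2=\|K\|\le2\omega^2+2\Delta$. The parameters are bounded, so the solution is global. ∎

### A.3 Few trajectories remain near the origin

**Lemma 8.** *Let sampling be fixed, and let $b=Dr\ne0$. No sign condition is assumed. Put*
$$\mathcal B=\{Z:\|\Phi\|^2+\|w\|^2\le\|b\|/20\}.$$
*The initializations whose trajectories eventually remain in $\mathcal B$ form a null set. The same holds with a weight decay $\nu_t\to0$.*

*Proof.* Use the Frobenius inner product on parameters. The vector field is the sum of the linear map $H(\Phi,w)=(bw^T,\Phi^Tb)$ and the remainder $(fw^T,\Phi^Tf)-\nu_t(\Phi,w)$, where $f=g(\Phi w)-b$. The map $H$ is symmetric. Its eigenvalues lie in $\{0,\pm\|b\|\}$, and $\|b\|$ occurs.

Write $m^2=\|b\|/20$. On $\mathcal B$, (2) shows that $\|f\|\le m^2$ and that $f$ is $2\sqrt2\,m$-Lipschitz. The remainder therefore has Lipschitz constant at most $4m^2+\nu_t$. This is at most $\frac25\|b\|$ for $t\ge j$, if the integer $j$ is large enough.

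Let $y$ be the difference of two solutions that stay in $\mathcal B$ from time $j$ on. Write $y=y_++y_-$, where $y_+$ is the projection on the top eigenspace of $H$. Let $F=\|y_+\|^2-\|y_-\|^2$. While $F>0$,
$$\tfrac12\dot F\ge\|b\|\,\|y_+\|^2-\tfrac25\|b\|\,\|y\|^2\ge\tfrac15\|b\|\,F.$$
Since $y$ is bounded, $F\le0$ at time $j$.

Consider the closed set of points whose trajectories, started at time $j$, stay in $\mathcal B$. By the above, it meets each line parallel to a top eigenvector at most once. By Fubini's theorem it is null. The backward flow is locally Lipschitz, so the corresponding set at time zero is also null. Take the union over $j$. ∎

### A.4 Proof of Theorem 3

**Step 1: normalization.** If $r\le0$, replace $(w,r)$ by $(-w,-r)$ and the maximum in $T$ by a minimum. Monotonicity, (1) and (2) are preserved, so we may assume $r\ge0$. By rescaling rewards, parameters and time, we may also assume $\|Q^*\|=1$. Then $0\le r\le Q^*\le\mathbf 1$, and $Q^*_z\ge\rho$ wherever $r_z>0$. Set
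$$\theta=\frac{\rho^2}{2\sqrt n},\quad\kappa=\frac{d_{\min}(1-\gamma)\theta}{4},\quad\sigma_1=\frac{\sqrt{d_{\min}\rho}}{10},\quad\sigma_0=\frac{\kappa\theta\sigma_1^2}{1000\sqrt n},\quad\varepsilon=\sigma_0^4.\tag{7}$$
Since $n\le1/d_{\min}$, this $\varepsilon$ is inverse polynomial as claimed.

Let $\omega_*$ be the value of $\omega$ at $Q^*$, so that $\omega_*^2\ge\max\{1,c\}$. Put $v=\omega_*u$, $\sigma=\omega/\omega_*$ and $\beta=\omega_*^{-4}\in(0,1]$. From $\omega_*^4-c\,\omega_*^2=1$ we get
$$Q=\sigma v,\qquad\sigma^2=1-\beta+\beta\|v\|^2.$$
In particular, $\sigma$ lies between $1$ and $\|v\|$. In both cases of the theorem, $\Delta\le\varepsilon(c+1)\le2\varepsilon\omega_*^2$. Hence (5) becomes
$$\dot v=\omega_*^2\,\sigma\,(g+e_t),\qquad\|e_t\|\le4\varepsilon\sigma^{-2}\|g\|.\tag{8}$$

**Step 2: the Lyapunov function.** For $s\ge0$ let
$$\ell^-(s)=\frac{Q^*}{1+s}-\theta s\mathbf 1,\qquad\ell^+(s)=(1+s)Q^*+\theta s\mathbf 1.$$
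Let $L(v)$ be the least $s$ such that $\ell^-(s)\le v\le\ell^+(s)$. Each coordinate of $\pm\ell^\pm$ has slope in $[\theta,2]$. So $L$ is $\theta^{-1}$-Lipschitz for $\|\cdot\|_\infty$, and
$$\theta L\le\|v-Q^*\|_\infty\le2L,\qquad|\sigma-1|\le2\sqrt n\,L,\qquad\|Q-Q^*\|_\infty\le2(\sigma+\sqrt n)L.\tag{9}$$

We claim that if $s=L(v)>0$ and $v_z=\ell^\pm_z(s)$, then
$$\pm(TQ-Q)_z\le-(1-\gamma)\theta\sigma s.\tag{10}$$

*Upper face.* Here $Q\le\sigma\ell^+(s)$, with equality at $z$. By monotonicity and (1),
$$(TQ-Q)_z\le\big(1-\sigma(1+s)\big)r_z-(1-\gamma)\theta\sigma s.$$
This proves (10) if $r_z=0$. If $r_z>0$, then
$$\|v\|\ge\langle v,Q^*\rangle\ge\langle\ell^-(s),Q^*\rangle+\big(\ell^+_z(s)-\ell^-_z(s)\big)Q^*_z\ge\frac1{1+s}-\theta s\sqrt n+s\rho^2\ge\frac1{1+s}.$$
So $\sigma(1+s)\ge1$, and (10) follows.

*Lower face.* In the same way,
$$(TQ-Q)_z\ge\Big(1-\frac\sigma{1+s}\Big)r_z+(1-\gamma)\theta\sigma s.$$
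Again only the case $r_z>0$ needs an argument. Let $y$ equal $(1+s)Q^*$, except that $y_z=Q^*_z$. Then $|v|\le y+\theta s\mathbf 1$, and
$$\|y\|^2\le(1+s)^2-s(2+s)\rho^2\le\big(1+s-s\rho^2/2\big)^2.$$
Hence $\|v\|\le\|y\|+\theta s\sqrt n\le1+s$. So $\sigma\le1+s$, and (10) follows.

**Step 3: decrease away from the origin.** Consider a time with $\sigma>0$ at which $v_t$ and $L(v_t)$ are differentiable. If $L>0$, pick an active constraint. Its slack is nonnegative at all times and zero at this time, so $\dot v_z=(\ell^\pm_z)'(L)\,\dot L$. By (8) and (10),
$$\dot L\le\omega_*^2\,\sigma\big(-2\kappa\sigma L+\|e_t\|/\theta\big).\tag{11}$$
If $L=0$, then $\dot L=0$ and (11) also holds.

For $\sigma\ge\sigma_0$, (2) and (9) give $\|g\|\le8\sqrt n\,\sigma L/\sigma_0$. Hence $\|e_t\|\le32\sqrt n\,\sigma_0\sigma L\le\kappa\theta\sigma L$, and
$$\dot L\le-\kappa\,\omega_*^2\sigma^2L\qquad\text{whenever }\sigma\ge\sigma_0.\tag{12}$$

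**Step 4: no return to the origin.** If $\sigma\le\sigma_0$, then $\|v\|\le\sigma_0$, so
$$|L(v)-L(0)|\le\sigma_0/\theta.\tag{13}$$
Suppose that $\sigma$ rises from $\sigma_0$ to $\sigma_1$ while staying in $[\sigma_0,\sigma_1]$. During this passage, (9) gives $L\ge1/(4\sqrt n)$. Also $\|Q\|\le\sigma_1^2$, so $\|g\|\le3$ and $\|e_t\|\le3$. Thus $\dot\sigma\le\|\dot v\|\le6\omega_*^2\sigma$. By (12), $L$ falls by at least
$$\frac{\kappa}{24\sqrt n}\int\sigma\dot\sigma\,dt=\frac{\kappa(\sigma_1^2-\sigma_0^2)}{48\sqrt n}\ge\frac{10\sigma_0}\theta.$$
After the passage, $L<L(0)-\sigma_0/\theta$. By (12) and (13), $\sigma$ never returns to $\sigma_0$.

Every trajectory therefore satisfies one of two alternatives.

- *Eventually $\sigma>\sigma_0$.* By (12), $L\to0$ exponentially, and by (9) so does $Q_t-Q^*$. Then $\int\|g\|\,dt<\infty$. Since the parameters are bounded, they converge.
- *Eventually $\sigma<\sigma_1$.* We then say that the trajectory *stalls*.

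**Step 5: stalling.** Along a stalled trajectory we eventually have $\|Q\|\le\sigma_1^2$ and $\|g\|\le3$. Also $1-\beta\le\sigma_1^2$, so $\omega_*^2\le2$.

In case (a), $\sigma\ge\sqrt c/\omega_*>0$. Since $\omega^2\ge c$, (5) gives $\|e_t\|\le2\varepsilon\|g\|\le\sigma_1^2$. By (2), $\|g-D_tr\|\le2\sigma_1^2$. Therefore
$$r^T(g+e_t)\ge\|r\|\,(d_{\min}\rho-3\sigma_1^2)>0.$$
By (8), $r^Tv_t\to\infty$. This contradicts $\|v_t\|\le\sigma_1$, so no trajectory stalls.

In case (b), a stalled trajectory eventually satisfies
$$\|\Phi\|^2+\|w\|^2\le2\omega_*^2\sigma^2+2\Delta\le4\sigma_1^2+8\varepsilon\le5\sigma_1^2\le\|Dr\|/20.$$
By Lemma 8, this happens only on a null set. ∎

### A.5 Proof of Corollary 4

In statement 1, $\Delta=0<c$. Statement 3 follows from $\Delta\le\sqrt{\eta_w/\eta_\Phi}\,\|\Phi_0\|^2$.

For statement 2, write $C=G^TEG$. Here $E=\operatorname{diag}(s_1I_n,-s_2)$ with $s_1,s_2>0$, and $G\in\mathbb R^{(n+1)\times k}$ has independent $N(0,1/k)$ entries. With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $(\sqrt{n+1}+t)/\sqrt k$ of one (Davidson and Szarek, 2001). So $W=GG^T$ satisfies $\|W-I\|\le\varepsilon/3$ with probability at least $1-\xi$.

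The $\lambda_i$ are the eigenvalues of $W^{1/2}EW^{1/2}$. By Ostrowski's theorem (Horn and Johnson, 2013, Theorem 4.5.9), each is the corresponding eigenvalue of $E$ times a factor between the extreme eigenvalues of $W$. Hence $\Delta\le2\varepsilon s_1/3$ and $c\ge(1-\varepsilon/3)s_1$. This gives $\Delta<\varepsilon c$ for all $s_1,s_2$.

For statement 4, take $B>2\|r\|_\infty$, so that the shifted rewards lie in $[B/2,3B/2]$. Then $\rho\ge(1-\gamma)/(3\sqrt n)$, and $\varepsilon$ is bounded below independently of $B$. The shifted optimal values have norm at least $B/2$, while $\Delta$ is bounded on the given set. So Theorem 3(b) applies for all large $B$. ∎

### A.6 Proof of Theorem 5

Now $\dot C=-2\nu_tC$, so $\|C_t\|$ decreases to zero. Also $\dot Q=Kg-2\nu_tQ$. Define $u$ and $\omega$ by (4) with $c=0$. The third bound of Lemma 1 gives
$$\dot u=\omega(g+e_t)-\nu_tu,\qquad\|e_t\|\le4\|C_t\|\,\omega^{-2}\|g\|.$$
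The new term shrinks every coordinate. So the proof of Theorem 2 applies with $2\|C_0\|$ in place of $\Delta$, and solutions are global and bounded.

Normalize as in A.4. Then $\omega_*=1$, $v=u$ and $\sigma=\|u\|$. Absorbing the decay into $e_t$ adds $\nu_t$ to the bound on its norm. Fix $0<\tau\le1/(4\sqrt n)$. For all large $t$, we have $\|C_t\|\le\varepsilon$ and $\nu_t\le\kappa\theta\sigma_0\tau/2$. Step 3 then gives
$$\dot L\le-\tfrac12\kappa\sigma^2L\qquad\text{whenever }\sigma\ge\sigma_0\text{ and }L\ge\tau.$$
In Step 4, the bounds $\|e_t\|\le3$ and $L\ge\tau$ hold throughout the passage, and $L$ now falls by at least $5\sigma_0/\theta$. Afterwards, as long as $\sigma\ge\sigma_0$, $L$ cannot exceed its value at the end of the passage. So a return is still impossible, and the same two alternatives hold.

In the first alternative, $\limsup L\le\tau$ for every $\tau$, so $Q_t\to Q^*$. In the second, eventually $\|K\|\le2\sigma_1^2+4\varepsilon\le5\sigma_1^2$, and Lemma 8 applies. ∎

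### A.7 Proof of Theorem 6

Normalize as in A.4. We first make the local convergence uniform. If $L\le1/(4\sqrt n)$, then $\sigma\in[1/2,3/2]$ by (9), and $\dot L\le-\kappa L/4$ by (12). Moreover, $\sigma$ always lies between $1$ and $\|Q\|$. So $\|v-Q^*\|\le4\|Q-Q^*\|$ whenever $\|Q-Q^*\|\le1/2$. Together with (9), this gives constants $\tau,M>0$ such that
$$\|Q_t-Q^*\|\le Me^{-\kappa t/4}\|Q_0-Q^*\|$$
from every initialization with $\Delta<\varepsilon(c+1)$ and $\|Q_0-Q^*\|\le\tau$.

Let $Z_0$ be the given initialization. Shrink $\tau$ so that $\Delta<\varepsilon(c+1)$ on the compact set
$$\mathcal K=\{Z:\|C(Z)-C(Z_0)\|\le\tau,\ \|Q(Z)-Q^*\|\le\tau\}.$$
Choose $t_1$ such that $Me^{-\kappa t_1/4}\le1/2$ and the ODE solution from $Z_0$ has error at most $\tau/2$ for all $t\ge t_1$. By Theorem 2, some ball contains the unit neighborhood of all ODE trajectories from $\mathcal K\cup\{Z_0\}$. Stop the iteration when it leaves this ball. The constants below do not depend on the step sizes, and we take $\Sigma\le1$.

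Until it stops, the iteration is an Euler scheme for a Lipschitz field, plus a martingale with increments $O(\alpha_j)$. This martingale converges almost surely. By Doob's inequality, its supremum is $O(\sqrt{\Sigma/\xi})$ with probability at least $1-\xi$. We work on this event. Each step changes $C$ by exactly $\alpha_j^2\delta_j^2(ww^T-\phi_{z_j}\phi_{z_j}^T)$, so the total change in $C$ is $O(\Sigma)$.

Split the steps into consecutive blocks whose total step size lies in $[t_1,t_1+1]$. Let $E_m$ be the largest distance, in block $m$, between the iterates and the ODE solution started at the block's first iterate. By the discrete Gronwall inequality (Borkar, 2008, Chapter 2), $E_m$ is at most a constant times the sum of two terms: the oscillation of the martingale over the block, and $\sum\alpha_j^2$ over the block. So $\sup_mE_m$ is as small as we wish when $\Sigma$ is small, and $E_m\to0$.

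Let $x_m$ be the prediction error at the end of block $m$. Then $x_1\le\tau/2+O(E_1)$. If block $m$ ends in $\mathcal K$, then $x_{m+1}\le x_m/2+O(E_{m+1})$. For small $\Sigma$, induction shows that the iteration never stops and that every block ends in $\mathcal K$. Hence $x_m\to0$. Within block $m+1$ the error is at most $Mx_m+O(E_{m+1})$, which also tends to zero. ∎

### A.8 Proof of Theorem 7

With one action and uniform sampling, $g=-A(Q-Q^*)$, where $A=(I-\gamma P)/n$. The vector field is polynomial. By Theorem 2, its time-one map is defined everywhere, and this map has an invertible derivative.

We use the following result of Lee et al. (2019). For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set.

At an equilibrium with $Q=Q^*$, the Jacobian of the field is $-\mathcal J^TA\mathcal J$, where $\mathcal J=\partial Q/\partial Z$ and $\mathcal J\mathcal J^T=K$. Its nonzero eigenvalues are those of $-KA$. Call the equilibrium *unstable* if one of them has positive real part. Convergence to an unstable equilibrium then has measure zero.

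Write $q=Q^*$, so that $r=(I-\gamma P)q$. For $\chi>0$, the matrix determinant lemma gives
$$\det\!\big(\zeta I+(I+\chi qq^T)(I-\gamma P)\big)=\det\!\big((1+\zeta)I-\gamma P\big)\Big(1+\chi\,q^T\big((1+\zeta)I-\gamma P\big)^{-1}r\Big).\tag{14}$$

**(a)** Take $N>36/\gamma^2$ leaves that all move to a hub, which moves to an absorbing state. Let $q$ equal $1/\sqrt{2N}$ on the leaves, $1/\sqrt2$ at the hub and $0$ at the absorbing state. Define $r=(I-\gamma P)q$. The reward is positive at the hub and equals $(N^{-1/2}-\gamma)/\sqrt2<0$ on the leaves.

Here $P^2q=0$ and $q^TPq=\sqrt N/2$. With $\chi=1$, the polynomial (14) is
$$(\zeta+1-\gamma)\,(\zeta+1)^{N-1}\,\big(\zeta^2+(3-\gamma\sqrt N/2)\zeta+2\big).$$
Since $K_0(q)=I+qq^T$, the matrix $-K_0(q)A$ has two eigenvalues with positive real part and none on the imaginary axis.

Suppose that $\|C\|\le\tau$ and $Q_t\to Q_\infty$. There are three cases.

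*Case $Q_\infty\notin\{0,q\}$.* Since $\Phi$ is bounded, $\|w\|$ is eventually bounded below, and so is the least eigenvalue of $K$. As $g(Q_\infty)\ne0$, the derivative of $g(Q_\infty)^TQ_t$ is eventually bounded below by a positive constant. This contradicts boundedness.

*Case $Q_\infty=0$.* By Lemma 1, $\limsup\|K\|\le4\tau$. For small $\tau$, Lemma 8 shows that this case has measure zero.

*Case $Q_\infty=q$.* The error $y=Q-q$ satisfies $\dot y=-KAy$, and $\|K-K_0(q)\|\le5\tau$ for large $t$. Solving Lyapunov equations on the stable and unstable subspaces gives a symmetric $X$ with
$$XK_0(q)A+A^TK_0(q)X\succeq2I.$$
For small $\tau$ and large $t$, it follows that $\frac d{dt}y^TXy\le-\|y\|^2$. Since $y\to0$, we get
$$\int_t^\infty\|y_s\|^2\,ds\le y_t^TXy_t\le\|X\|\,\|y_t\|^2.$$
So this tail integral decays exponentially. By Cauchy–Schwarz on unit intervals, $\int\|y\|\,dt<\infty$. The parameters therefore converge to an equilibrium with $\|K-K_0(q)\|\le4\tau$. For small $\tau$ this equilibrium is unstable, so this case also has measure zero.

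None of the requirements on $\tau$ depends on the width.

**(b)** For $k=1$ and $\Delta>0$, we have $\|\Phi\|^2-w^2=\Delta$. If $Q_t\to q$ with $\|q\|=1$, the parameters converge to a point where $w^2(w^2+\Delta)=1$. At that point,
$$K=w^2(I+\chi qq^T),\qquad\chi=1+\Delta/w^2.$$
As $\Delta$ ranges over $[\Delta_1,\Delta_2]$, $\chi$ stays in an interval $[\chi_1,\chi_2]\subset(1,\infty)$ that does not depend on the MDP. Choose $m\ge3$ with $\chi_1\cos^m(\pi/m)>1$.

Take one state at each level $0,\dots,m-1$, and $N$ states at level $m$. Level $j\ge1$ moves to level $j-1$, and level 0 is absorbing. Only level 1 has a reward, which is positive and scaled so that $\|q\|=1$.

The restriction of $q$ to level $j$ is $\gamma^{j-1}P^{j-1}r$. Let $\mu_j$ be its squared norm. The last factor in (14) equals $1+\chi\sum_{j=1}^m\mu_j(1+\zeta)^{-j}$, so it vanishes when
$$(1+\zeta)^m+\chi\sum_{j=1}^m\mu_j(1+\zeta)^{m-j}=0.$$
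As $N\to\infty$, $\mu_m\to1$ and the other weights tend to zero. The limiting equation has the root $\zeta=\chi^{1/m}e^{i\pi/m}-1$, whose real part is at least $\chi_1^{1/m}\cos(\pi/m)-1>0$.

Roots of monic polynomials depend uniformly continuously on bounded coefficients. So for one sufficiently large $N$, the equilibrium is unstable for every $\chi\in[\chi_1,\chi_2]$. Convergence to $Q^*$ then has measure zero. ∎
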